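\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Controllability and control sets of LCSs on Euclidean motion groups of any dimension}
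\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear control systems on $SE(n)$ with bounded controls that satisfy the Lie algebra rank condition. For every dimension, drift and number of inputs, we give necessary and sufficient conditions for controllability and for the existence of a control set with nonempty interior. On $SE(3)$ these properties can depend on the size of the control range. For one-input systems on $SE(2)$ we list all the control sets, including those with empty interior.
\end{abstract}

\section{Introduction}

A control system is controllable when every state can be steered to every other. When this fails, one looks for its control sets, the maximal regions where approximate controllability survives. For a classical linear system on $\R^n$ with bounded controls, Kalman's rank condition guarantees a control set with nonempty interior, and the spectrum of the drift decides whether it is the whole space. For a linear control system (LCS) on a Lie group, the Lie algebra rank condition (LARC) no longer guarantees that such a set exists.

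This already happens on $SE(2)$. Ayala, Da Silva and Otero Robles \cite{ADO} considered one-input LCSs on that group under the LARC. If $A$ denotes the action of the drift on translations, they proved that a control set with nonempty interior exists exactly when $\det A\neq0$. It is then unique, and it is compact, the whole group, or bounded and open, according to whether $\tr A$ is negative, zero or positive. In the last case they found further control sets on its boundary, provided that the rotation frequency of $A$ lies in the control range. They left open what the boundary looks like otherwise.

Other solvable three-dimensional groups were treated in \cite{DGO}, and sufficient conditions for existence on nilpotent and solvable groups were given in \cite{DR,DS1}. The closest work to ours is that of Da Silva and Duman \cite{DD}, who analyze the semisimple drifts on $SE(3)$. Under the LARC they obtain a unique bounded control set with nonempty interior if the hyperbolic part is nontrivial, and controllability if the drift is elliptic. For a large class of groups, Da Silva \cite{DS2} proves uniqueness and characterizes boundedness, assuming that a control set with nonempty interior exists, and asks for conditions ensuring existence.

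Our main result, Theorem \ref{main}, answers the existence and controllability questions under the LARC on $SE(n)$, for all $n\geq2$, all drifts and any number of inputs. The delicate drifts are the non-semisimple ones. They come from screw motions that advance along an axis with speed $\ell>0$. For them, the system is controllable if and only if an associated invariant system can travel at an asymptotic speed greater than $\ell$. Otherwise all control sets have empty interior. We deduce this from a criterion valid on every group $K\ltimes\R^n$ with $K\subset SO(n)$ closed and connected (Theorem \ref{general}).

The speed condition is not a rank condition, and no condition on the vector fields alone can replace it. We exhibit a one-input system on $SE(3)$ with control range $[-\rho,\rho]$ that is controllable exactly when $\rho>\sqrt3$. This contrasts with invariant systems on $SE(n)$, for which the LARC suffices \cite{BJKS}. For one-input systems on $SE(3)$ we decide explicitly which ones are controllable for every control range and which for none (Theorem \ref{three}).

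Finally, we return to the setting of \cite{ADO} and list all the control sets (Theorem \ref{two}). In the case left open there, the boundary of the associated planar control set is a convex periodic orbit. Its lift to $SE(2)$ is a torus. Depending on the rationality of a rotation number, this torus is a single control set or splits into a continuum of periodic ones.

\section{Preliminaries}

Here we collect the standard facts that we need and write our systems in coordinates. General references are \cite{AS,CK,Jur}.

\subsection{Control-affine systems and control sets}

On a connected manifold $M$, consider
$$\dot x=f_0(x)+\sum_{j=1}^mu_jf_j(x),\qquad {\bf u}\in\UC,$$
where $\UC$ consists of the piecewise constant functions with values in a compact convex set $\Omega\subset\R^m$ with $0\in\inner\Omega$. We write $\varphi(s,x,{\bf u})$ for the solutions, $\OC^+(x)$ for the set of points reachable from $x$, and $\OC^-(x)$ for the set of points from which $x$ is reachable. A subscript $T$ or $\leq T$ restricts the time. The system is {\it controllable} if $\OC^+(x)=M$ for all $x$. It satisfies the LARC if the Lie algebra generated by $f_0,\dots,f_m$ spans every tangent space.

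\begin{definition}\label{control}
A control set is a nonempty set $D\subset M$ that is maximal among the sets with these two properties:
\begin{enumerate}
\item every $x\in D$ is the starting point of a forward trajectory contained in $D$;
\item $D\subset\overline{\OC^+(x)}$ for every $x\in D$.
\end{enumerate}
\end{definition}

Any nonempty set with these properties lies in a control set, and distinct control sets are disjoint. Under the LARC the following facts hold; see \cite{CK} for the first two and \cite{Bon}, \cite[Chapter 4]{Jur} for the third.
\begin{itemize}
\item[(F1)] The sets $\OC^\pm_{\leq T}(x)$, $T>0$, have nonempty interior. If $x\in\inner\OC^+(x)$, then $x$ lies in a control set with nonempty interior.
\item[(F2)] If $D$ is a control set and $x\in\inner D$, then $\inner D\subset\OC^+(x)$, the set $\OC^-(x)$ is open, and $D=\overline{\OC^+(x)}\cap\OC^-(x)$.
\item[(F3)] If the recurrent points of $f_0$ are dense, the system is controllable.
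\end{itemize}
The LARC passes to any system obtained by projecting through a surjective submersion.

\subsection{Linear control systems on motion groups}

Let $K\subset SO(n)$ be a closed connected subgroup and let $G=K\ltimes\R^n$, with product
$$(k_1,v_1)(k_2,v_2)=(k_1k_2,v_1+k_1v_2)$$
and identity $e=(I,0)$. The choice $K=SO(n)$ gives $SE(n)$. A vector field on $G$ is {\it linear} if its flow consists of automorphisms.

\begin{proposition}
Every linear vector field on $G$ has the form
$$\XC(k,v)=(Ak-kA,\;Av+b-kb),\qquad A\in\mathfrak{gl}(n,\R),\quad b\in\R^n.$$
If $K=SO(n)$, $n\geq2$, then $A-\lambda I$ is skew-symmetric for $\lambda=\tr A/n$.
\end{proposition}

\begin{proof}
A nilpotent skew-symmetric matrix vanishes, so $\R^n$ is the nilradical. The flow $\phi_s$ of $\XC$ therefore preserves it, and $\phi_s(I,v)=(I,\rme^{sA}v)$ for some $A$. Write $\phi_s(k,0)=(\alpha_s(k),c_s(k))$. Conjugating translations by $(k,0)$ gives $\alpha_s(k)=\rme^{sA}k\rme^{-sA}$. Integrating $c_s(kk')=c_s(k)+\alpha_s(k)c_s(k')$ over $k'\in K$ gives $c_s(k)=b_s-\alpha_s(k)b_s$, where $b_s$ is the mean of $c_s$. The formula follows by differentiating at $s=0$. If $K=SO(n)$, then $A$ normalizes $\mathfrak{so}(n)$, so its symmetric part commutes with $\mathfrak{so}(n)$ and is scalar.
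\end{proof}

A LCS on $G$ has a linear drift and left-invariant control fields $Y_j(k,v)=(kB_j,k\eta_j)$. With $B(u)=\sum u_jB_j$ and $\eta(u)=\sum u_j\eta_j$, it reads
\begin{equation}\tag{$\Sigma_G$}
\left\{\begin{array}{l}
\dot k=Ak-kA+kB(u),\\
\dot v=Av+\beta(k,u),
\end{array}\right.\qquad \beta(k,u):=b-kb+k\eta(u).
\end{equation}
The function $\beta$ is bounded. For $g=(k,v)$ we write $g+w=(k,v+w)$, so that
\begin{equation}\label{shift}
\varphi(s,g+w,{\bf u})=\varphi(s,g,{\bf u})+\rme^{sA}w.
\end{equation}
For $a\in\R^n$, the change of variables $v\mapsto v+ka-a$ preserves the form of $\Sigma_G$. Its only effect is the substitution
\begin{equation}\label{origin}
b\mapsto b+Aa,\qquad \eta_j\mapsto\eta_j+B_ja.
\end{equation}

\section{Control sets of LCSs on $K\ltimes\R^n$}

In this section $\Sigma_G$ satisfies the LARC. We isolate an obstruction to the existence of a control set with nonempty interior, and then prove that it is the only one.

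\subsection{Blocked directions}

The first equation of $\Sigma_G$ is a system on $K$ whose drift preserves the Haar measure. By Poincar\'e recurrence and (F3), it is controllable. Moreover, there is $T_0$ such that every point of $K$ can be steered to $I$, and reached from $I$, in time at most $T_0$ (cf.\ \cite{Jou2}). Indeed, each point has a neighborhood that a single control sends into $\inner\OC^-_{\leq1}(I)$, and $K$ is compact. The other direction is symmetric.

We call {\it loop} a control on an interval $[0,T]$ that steers $k$ from $I$ to $I$. By (\ref{shift}), it acts on the fiber over $I$ as
$$x\mapsto \rme^{TA}x+y,$$
and we call $y$ its {\it displacement}. The zero control is a loop of any duration, with $y=0$.

\begin{definition}
A nonzero vector $p\in\ker A^\top$ is a blocked direction if there is a constant $c$ such that $\langle p,v(T)-v(0)\rangle\leq c$ for all trajectories of $\Sigma_G$ and all $T\geq0$.
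\end{definition}

This is an analogue of Brammer's eigenvector obstruction for constrained linear systems on $\R^n$ \cite{Bra}.

\begin{lemma}\label{loop}
A nonzero $p\in\ker A^\top$ is not blocked if and only if some loop has a displacement $y$ with $\langle p,y\rangle>0$.
\end{lemma}

\begin{proof}
The derivative $\frac{d}{ds}\langle p,v\rangle=\langle p,\beta(k,u)\rangle$ is bounded and does not depend on $v$. Repeating a loop with $\langle p,y\rangle>0$ thus makes $\langle p,v\rangle$ grow linearly. Suppose that there is no such loop. Any trajectory in $K$ can be completed to a loop with extra time at most $2T_0$, so $p$ is blocked with $c=2T_0|p|\max|\beta|$.
\end{proof}

If $W$ is the quotient of $\R^n$ by an $A$-invariant subspace, then $\Sigma_G$ projects to a system on $K\times W$. We keep the letter $A$ for the induced map.

\begin{proposition}\label{central}
Suppose that there is no blocked direction and that all eigenvalues of $A$ on $W$ have zero real part. Then the system on $K\times W$ is controllable.
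\end{proposition}

\begin{proof}
Since the system on $K$ is controllable, it suffices to join any two points of $W$ by a loop. Let $S\subset W$ be the set of displacements. It has nonempty interior: by (F1), $\OC^+(I,0)$ contains an open set, and some control moves a point of this set to the fiber over $I$. We use induction on $\dim W$, the case $W=0$ being clear.

Suppose first that $AW=0$. Then loops act by translations and $S$ is an additive semigroup. By Lemma \ref{loop}, every nonzero linear functional on $W$ is positive somewhere on $S$. So $S$ generates $W$ as a convex cone, and the nonnegative rational combinations of elements of $S$ are dense. Choose $y\in\inner S$ such that $-y$ is one of these combinations. Clearing denominators gives $0\in\inner S$, and hence $S=W$.

Suppose now that $AW\neq0$, and let $E\subset AW$ be a minimal nonzero invariant subspace. By induction, loops join any two points of $W/E$. Consequently, every point of $W$ can be steered into $E$, and by (\ref{shift}) it can be reached from $E$. It remains to join any two points of $E$.

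\begin{itemize}
\item[(a)] Let $E=\R w$. Then $Aw=0$ and $w=Ax$ for some $x\in W$. Use a loop taking $0$ into $x+E$, then the zero control for a time $s$, and then a loop taking $x$ into $E$. On $x+E$, the map $\rme^{sA}$ is the translation by $sw$. So the concatenation acts on $E$ as the translation by $(c_++s)w$, where $c_+$ is fixed and $s\geq0$ is arbitrary. With $-x$ in place of $x$, we get the translations by $(c_--s)w$. Their compositions give all translations of $E$.

\item[(b)] Let $\dim E=2$. We can identify $E$ with $\C$ so that the maps $\rme^{sA}$, $s\geq0$, run through all rotations. Some loop sends a point of $\inner S$ into $E$, and it maps $\inner S$ onto an open subset of $S$. Hence there is a loop with displacement $y\in E\setminus\{0\}$. By using the zero control before and after it, we obtain every translation of $E$ by a vector of length $|y|$. Every vector of $E$ is a finite sum of such vectors.
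\end{itemize}
This completes the induction.
\end{proof}

\subsection{Control sets of $\Sigma_G$}

Let $\R^n=V^-\oplus V^0\oplus V^+$ be the decomposition according to the sign of the real part of the eigenvalues of $A$, and write $v=v^-+v^0+v^+$.

\begin{theorem}\label{general}
Under the LARC, $\Sigma_G$ has a control set $\CC$ with nonempty interior if and only if it has no blocked direction. In that case:
\begin{enumerate}
\item $\CC$ is the only control set with nonempty interior;
\item $\CC$ is bounded if and only if $V^0=0$, closed if and only if $V^+=0$, and open if and only if $V^-=0$;
\item every control set is contained in $\overline{\CC}$.
\end{enumerate}
In particular, $\Sigma_G$ is controllable if and only if it has no blocked direction and $V^0=\R^n$.
\end{theorem}

\begin{proof}
Suppose that $\CC$ exists, and let $0\neq p\in\ker A^\top$. By (F2), some control steers a point $g\in\inner\CC$ to $g+\epsilon p$ with $\epsilon>0$. Each repetition of this control increases $\langle p,v\rangle$ by $\epsilon|p|^2$, so $p$ is not blocked.

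Conversely, suppose that there is no blocked direction. By Proposition \ref{central}, the projected system on $K\times V^0$ is controllable. Since $e$ is an equilibrium of the drift, $\OC_1^+(e)=\OC^+_{\leq1}(e)$ has an interior point. Steering this point further, we find $T>0$ and $y\in V^-\oplus V^+$ with $(I,y)\in\inner\OC^+_T(e)$. Solve $x=\rme^{TA}x+y$ in $V^-\oplus V^+$. By (\ref{shift}), $(I,x)\in\inner\OC^+(I,x)$, and (F1) provides $\CC$.

Now let $\CC$ be any control set with nonempty interior and fix $g\in\inner\CC$. Take a periodic trajectory through $g$, with period $\tau>0$ and control ${\bf u}$. Then $\varphi(j\tau,g+w,{\bf u})=g+\rme^{j\tau A}w$. Letting $j\to\infty$ and using (F2), we get
\begin{equation}\label{leaves}
g+V^+\subset\OC^+(g),\qquad g+V^-\subset\OC^-(g).
\end{equation}
Given $x\in G$, transport these two sets forward and backward, respectively, along controls joining the projections of $g$ and $x$ in $K\times V^0$. This yields vectors $a^\pm(x)\in V^\pm$ such that
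\begin{equation}\label{correct}
x+a^-(x)+V^+\subset\OC^+(g),\qquad x+a^+(x)+V^-\subset\OC^-(g).
\end{equation}
Also, by variation of constants and the boundedness of $\beta$,
\begin{equation}\label{bounded}
v^-\mbox{ is bounded on }\OC^+(g),\qquad v^+\mbox{ is bounded on }\OC^-(g).
\end{equation}

1. Let $g'$ be an interior point of a control set. The point $g'+a^-(g')$ lies in $\OC^+(g)$ by (\ref{correct}), and in $\OC^-(g')$ by (\ref{leaves}) applied to $g'$. So $g'\in\OC^+(g)$. By symmetry $g'\in\OC^-(g)$, and hence $g'\in\CC$.

2. By (\ref{correct}), $x+a^-(x)+a^+(x)\in\CC$ for all $x$, so $\CC$ projects onto $K\times V^0$. Together with (\ref{bounded}), this proves the first equivalence. If $V^+=0$, then (\ref{correct}) gives $\OC^-(g)=G$, and $\CC=\overline{\OC^+(g)}$ is closed. If $V^-=0$, then $\OC^+(g)=G$, and $\CC=\OC^-(g)$ is open.

If $\CC$ is closed, then $\CC\cap\OC^+(g)=\OC^-(g)\cap\OC^+(g)$ is closed and open in the connected set $\OC^+(g)$. Thus $g+V^+\subset\OC^-(g)$, and (\ref{bounded}) forces $V^+=0$. If $\CC$ is open, it is open and closed in $\OC^-(g)$. Thus $g+V^-\subset\overline{\OC^+(g)}$, and $V^-=0$.

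3. Let $x$ belong to a control set. By Definition \ref{control}, there are arbitrarily long trajectories from $x$ that end arbitrarily close to $x$. Given $N$, choose a control ${\bf u}_2$ of duration $T_2\geq N$ taking $x$ to a point at distance less than $1$ from $x$. Then choose a trajectory of duration $T_1\geq N$ from $x$ to a point $x_1$, so close to $x$ that $\dist(x_1,x)<1/N$ and that $x_2=\varphi(T_2,x_1,{\bf u}_2)$ satisfies $\dist(x_2,x)<1$. Put
$$x'=x_1+\rme^{T_1A}a^-(x)+\rme^{-T_2A}a^+(x_2).$$
By (\ref{shift}), $x'$ is reached from $x+a^-(x)+V^+$ and can be steered into $x_2+a^+(x_2)+V^-$. So $x'\in\CC$. By (\ref{bounded}), $a^+(x_2)$ is bounded independently of $N$. Therefore $x'\to x$ as $N\to\infty$.

The last assertion follows from item 2, (F2) and the connectedness of $G$.
\end{proof}

\begin{remark}
The fixed point argument in the existence proof follows \cite{DR,DS1}. Once $\CC$ is known to exist, the inclusions (\ref{leaves}), uniqueness and the boundedness criterion have general counterparts in \cite{DS2}. The contributions of Theorem \ref{general} are the existence and controllability criteria and item 3.
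\end{remark}

\section{A class of control-affine systems on the plane}

This section prepares the list of control sets on $SE(2)$. For $\lambda>0$ and $\omega^-<\omega^+$, consider
\begin{equation}\tag{$\Sigma_\C$}
\dot w=(\lambda+i\omega)w-1,\qquad w\in\C,\quad\omega\in J=[\omega^-,\omega^+].
\end{equation}
Up to an affine change of variables, this is the planar system of \cite{ADO}. Each control has exactly one bounded forward trajectory, which starts at
$$\int_0^\infty\exp\Bigl(-\lambda s-i\int_0^s\omega\Bigr)ds.$$
Let $Q$ be the closure of the set of these points. It is negatively invariant, it lies in the disc $|w|\leq1/\lambda$, and it contains the circular arc of equilibria $1/(\lambda+i\omega)$, $\omega\in J$. The integral is the limit position of a Dubins car with exponentially decaying speed. As for the usual Dubins car \cite{PF}, the case of strictly one-sided turns, $0\notin J$, has to be treated separately.

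\subsection{The case $0\in J$}

Here $1/\lambda\in\partial Q$. In polar coordinates $w=\varrho\rme^{i\vartheta}$,
\begin{equation}\label{polar}
\dot\varrho=\lambda\varrho-\cos\vartheta,\qquad\dot\vartheta=\omega+\varrho^{-1}\sin\vartheta.
\end{equation}
So the set $\{|w|\geq1/\lambda\}$ is positively invariant, as observed in \cite{ADO}. It meets $Q$ only at $1/\lambda$. Indeed, near any other point of the circle $|w|=1/\lambda$, the derivative $\dot\varrho$ has a positive lower bound. All trajectories starting close enough to that point therefore leave the disc.

\begin{proposition}\label{hit}
If $0\in J$, every forward trajectory contained in $\partial Q$ passes through $1/\lambda$.
\end{proposition}

\begin{proof}
We use the free-time geometric maximum principle \cite[Chapter 12]{AS}. It states that a trajectory ending on the boundary of the set attainable from its initial point has a nonvanishing adjoint solution, along which the control maximizes the Hamiltonian and the maximum is zero.

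Let $w(s)\in\partial Q$ for all $s\geq0$. Since $Q$ is closed and negatively invariant, the principle applies to the reversed trajectory from $w(N)$ to $w(0)$. Up to a positive factor, the adjoint solutions are $\rme^{-\lambda s+i\psi(s)}$ with $\dot\psi=\omega$. By compactness of the circle, a single value $\psi(0)$ works for all $N$. Put $q=q_1+iq_2=w\rme^{-i\psi}$. Then $\dot q=\lambda q-\rme^{-i\psi}$, and the principle gives
\begin{equation}\label{pmp}
\dot q_1=\lambda q_1-\cos\psi=\omega q_2=\max_{\omega'\in J}\omega'q_2\geq0
\end{equation}
away from switching times.

Thus $q_1$ is nondecreasing and converges. Its derivative is Lipschitz, so it tends to zero. Hence $\cos\psi$ converges to $\lambda\lim q_1$, and the continuous function $\psi$ converges too.

Suppose that $w$ never equals $1/\lambda$, so that $|q|<1/\lambda$ at all times. Then $\cos\psi\leq\lambda q_1<1$ and $\lim\cos\psi\geq\lambda q_1(0)>-1$. So $\sin\psi$ eventually has a constant nonzero sign. Since $q$ is bounded,
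$$q(s)=\int_0^\infty\rme^{-\lambda\tau-i\psi(s+\tau)}d\tau,$$
and $q_2$ also eventually has a constant nonzero sign. By (\ref{pmp}), $\omega$ is eventually constant. This constant is $0$ because $\psi$ converges. But the only bounded trajectory with $\omega=0$ is $w=1/\lambda$, a contradiction.
\end{proof}

\subsection{The case $0\notin J$}

By complex conjugation we may assume that $\omega^->0$. Let $F(x)=x/\omega^+$ for $x\geq0$ and $F(x)=x/\omega^-$ for $x\leq0$, and consider the scalar equation
$$h'(\psi)=F(\lambda h(\psi)-\cos\psi).$$
The difference of two solutions grows at least like $\rme^{\lambda\psi/\omega^+}$. So the inverse of the period map is a contraction of $\R$, and there is a unique $2\pi$-periodic solution $h$.

The function $x=\lambda h-\cos\psi$ has the sign of $h'$ and satisfies $x'=a(\psi)x+\sin\psi$ with $a$ bounded. Hence $x\exp(-\int a)$ is strictly increasing where $\sin\psi>0$ and strictly decreasing where $\sin\psi<0$. As $h'$ has mean zero, $x$ takes both signs, so $x(0)<0<x(\pi)$. It follows that $x$ has exactly two zeros per period, both simple. In particular,
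\begin{equation}\label{integrable}
\int_0^{2\pi}|h'(\psi)|^{-1/2}d\psi<\infty.
\end{equation}
Let $\omega^*(\psi)=\omega^+$ where $h'(\psi)>0$, and $\omega^*(\psi)=\omega^-$ elsewhere. Define
\begin{equation}\label{period}
P=\int_0^{2\pi}\frac{d\psi}{\omega^*(\psi)},\qquad\Gamma(\psi)=(h(\psi)+ih'(\psi))\rme^{i\psi}.
\end{equation}

Take any trajectory $w$ of $\Sigma_\C$ and any function $\psi$ with $\dot\psi=\omega$. Since $\omega^*h'=\lambda h-\cos\psi$, the quantity $H=\langle w,\rme^{i\psi}\rangle-h(\psi)$ satisfies
\begin{equation}\label{defect}
\dot H=\lambda H+(\omega^*(\psi)-\omega)h'(\psi)=\lambda H+|\omega^*(\psi)-\omega|\,|h'(\psi)|.
\end{equation}

\begin{proposition}\label{convex}
If $\omega^->0$, then $Q$ is convex and $\Gamma:\R/2\pi\mathbb Z\to\partial Q$ is a homeomorphism. The maximum of $\langle\cdot,\rme^{i\psi}\rangle$ on $Q$ is $h(\psi)$, and it is attained only at $\Gamma(\psi)$. If $\dot\psi=\omega^*(\psi)$, then $\Gamma(\psi(s))$ is a trajectory for the control $\omega^*(\psi(s))$. Thus $\partial Q$ is a periodic orbit of period $P$, with two switchings per period.
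\end{proposition}

\begin{proof}
By (\ref{defect}), $H\leq0$ on every bounded trajectory, whatever $\psi(0)$ is. If $\dot\psi=\omega^*(\psi)$, then $H\equiv0$ on the bounded trajectory of the control $\omega^*(\psi(s))$. So $h(\psi)$ is the stated maximum. If $w\in\conv Q$ attains it, then $h-\langle w,\rme^{i\,\cdot}\rangle$ has a zero minimum at $\psi$, and differentiation gives $w=\Gamma(\psi)$. Hence the bounded trajectory just considered is $\Gamma(\psi(s))$, and $\partial(\conv Q)=\Gamma(\R)\subset Q$.

A trajectory starting in $(\conv Q)\setminus Q$ would be unbounded, so it would meet $\Gamma(\R)$. This contradicts the negative invariance of $Q$. So $Q$ is convex. It has nonempty interior because it contains a circular arc.

If $\Gamma$ were not injective, some boundary point would have an interval of outer normals, on which $\Gamma$ would be constant. One of the two constant-control arcs of the periodic orbit would then be an equilibrium. The other would be a closed orbit of an expanding spiral flow, hence also a point. This is impossible, since $Q$ is not a point.
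\end{proof}

\section{Controllability and control sets of LCSs on $SE(n)$}

We now take $G=SE(n)$, $n\geq2$, and state the main results.

When $\tr A=0$, the matrix $A$ is skew-symmetric and $(A,b)\in\mathfrak{se}(n)$ generates a screw motion. Let $b_0$ be the orthogonal projection of $b$ onto $\ker A$. The {\it speed} and the {\it axis} of this motion are
$$\ell=|b_0|,\qquad L=\{a\in\R^n:\;Aa+b=b_0\}.$$
Following the usual treatment of inner derivations (see \cite{Jou1}), we associate with $\Sigma_G$ the left-invariant system
\begin{equation}\label{invariant}
\dot r=r(B(u)-A),\qquad\dot x=r(\eta(u)-b),\qquad(r(0),x(0))=e.
\end{equation}
The function $d(T)=\sup_{{\bf u}\in\UC}|x(T)|$ is subadditive, so the {\it maximal speed}
$$\sigma=\lim_{T\to\infty}\frac{d(T)}{T}=\inf_{T>0}\frac{d(T)}{T}$$
exists. The zero control shows that $\sigma\geq\ell$.

\begin{theorem}\label{main}
Let $\Sigma_G$ be a LCS on $SE(n)$, $n\geq2$, with any number of inputs, that satisfies the LARC.
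\begin{enumerate}
\item If $\tr A<0$, there is exactly one control set. It is compact and has nonempty interior.
\item If $\tr A>0$, there is exactly one control set with nonempty interior. It is open and bounded, and its boundary contains all other control sets.
\item If $\tr A=0$, the system is controllable if and only if $\ell=0$ or $\sigma>\ell$. Otherwise it has infinitely many control sets, all with empty interior. Moreover, when $\ell>0$:
\begin{itemize}
\item[3.1.] if no $a\in L$ satisfies $\langle B_ja+\eta_j,b_0\rangle=0$ for all $j$, the system is controllable for every $\Omega$;
\item[3.2.] if some $a\in L$ satisfies $B_ja+\eta_j=0$ for all $j$, it is controllable for no $\Omega$.
\end{itemize}
\end{enumerate}
\end{theorem}

For one input in dimension three we can say more about the condition $\sigma>\ell$. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$ and put $\hat e_jz=e_j\times z$.

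\begin{theorem}\label{three}
Let $\Sigma_G$ be a one-input LCS on $SE(3)$ satisfying the LARC, with $\tr A=0$ and $\ell>0$. Use (\ref{origin}) to make $b=b_0$. If $\langle\eta_1,b\rangle\neq0$, the system is controllable for every $\Omega$. Otherwise, after changing coordinates and rescaling time and input,
\begin{equation}\label{normal}
A=\hat e_3,\qquad b=e_3,\qquad B_1=-\hat e_1-\kappa\hat e_3,\qquad\eta_1=-\gamma e_1
\end{equation}
with $\kappa,\gamma\in\R$. Every system (\ref{normal}) satisfies the LARC, and the following hold.
\begin{enumerate}
\item If $2\gamma(1+\kappa u)\geq-1$ on $\Omega$, it is controllable if and only if
$$2\gamma(1+\kappa u)+\gamma^2u^2>1\quad\mbox{for some }u\in\Omega.$$
\item It is controllable for every $\Omega$ if $\gamma<-1/2$ or $\gamma\geq1/2$, and for no $\Omega$ if $\gamma=0$.
\item For all other $\gamma$, it is controllable when $\max_{u\in\Omega}|u|$ is large enough, and it is not when this maximum is small enough.
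\end{enumerate}
\end{theorem}

In dimension two, write $\R^2=\C$, $k=\rme^{it}$ and $A=\lambda+i\mu$. With one input, the LARC gives $B_1\neq0$, and we rescale the input so that $B_1=i$. By (\ref{origin}) we can make $\eta_1=0$. Then $b\neq0$ by the LARC, and dividing $v$ by $b$ leaves
\begin{equation}\label{se2}
\dot t=u,\qquad\dot v=Av+1-\rme^{it},\qquad u\in\Omega.
\end{equation}
If $A\neq0$, the variable $w=\rme^{-it}(v+1/A)$ satisfies $\dot w=(\lambda+i(\mu-u))w-1$. For $\lambda>0$ this is $\Sigma_\C$, with $\omega=\mu-u$ and $J=\mu-\Omega$.

\begin{theorem}\label{two}
Consider a one-input LCS on $SE(2)$ satisfying the LARC, written in the form (\ref{se2}). The following list of control sets is complete.
\begin{enumerate}
\item If $A=0$, they are the lines $\{0\}\times(c+i\R)$, $c\in\R$.
\item If $A\neq0$ and $\lambda\leq0$, there is only one. It is $SE(2)$ for $\lambda=0$ and compact for $\lambda<0$.
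\item If $\lambda>0$, they are, in the coordinates $(t,w)$, the set $\CC=S^1\times\inner Q$ and:
\begin{itemize}
\item[3.1.] the individual points of $S^1\times\{1/\lambda\}$, if $\mu=0$;
\item[3.2.] the circle $S^1\times\{1/\lambda\}$, if $\mu\in\Omega\setminus\{0\}$;
\item[3.3.] the torus $\partial\CC$, if $\mu\notin\Omega$ and $\mu P/2\pi$ is irrational;
\item[3.4.] a continuum of periodic orbits that partition the torus $\partial\CC$, if $\mu\notin\Omega$ and $\mu P/2\pi$ is rational.
\end{itemize}
Here $P$ is the period of $\partial Q$, given by (\ref{period}).
\end{enumerate}
\end{theorem}

The next two subsections prove Theorem \ref{main}. The last two prove Theorems \ref{three} and \ref{two}.

\subsection{The case $\tr A\neq0$}

All eigenvalues of $A$ have real part $\lambda\neq0$. So $\ker A^\top=0$, and there is no blocked direction. Moreover, $\R^n=V^-$ if $\lambda<0$ and $\R^n=V^+$ if $\lambda>0$. Items 1 and 2 follow from Theorem \ref{general}, since distinct control sets are disjoint.

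\subsection{The case $\tr A=0$}

Apply (\ref{origin}) with $a\in L$. This changes $x(T)$ in (\ref{invariant}) by the bounded amount $r(T)a-a$, so it affects neither $\sigma$ nor $\ell$. We may thus assume that $b=b_0$ and $L=\ker A$.

If $\ell=0$, the flow of the drift is $(k,v)\mapsto(\rme^{sA}k\rme^{-sA},\rme^{sA}v)$. All its points are recurrent, so the system is controllable by (F3).

Let $\ell>0$. The first equation of $\Sigma_G$ has the solution $k(s)=\rme^{sA}k(0)r(s)$. Hence, for a unit vector $p\in\ker A^\top=\ker A$,
$$\langle p,v(T)-v(0)\rangle=T\langle p,b\rangle+\langle p,k(0)x(T)\rangle.$$
Since $SO(n)$ is transitive on the sphere, the supremum of this increment over all trajectories of duration $T$ is
\begin{equation}\label{sup}
T\langle p,b\rangle+d(T).
\end{equation}
If $p$ is blocked, (\ref{sup}) is bounded above, so $\langle p,b\rangle+\sigma\leq0$. If $p$ is not blocked, repeating the loop of Lemma \ref{loop} gives $\langle p,b\rangle+\sigma>0$. The minimum of $\langle p,b\rangle$ is $-\ell$, attained at $p=-b/\ell$. So there is no blocked direction exactly when $\sigma>\ell$. As $V^0=\R^n$, Theorem \ref{general} gives controllability in this case, and shows that all control sets have empty interior if $\sigma=\ell$.

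In the latter case, let $p$ be a blocked unit vector with constant $c$. Each point $(I,\tau p)$, $\tau\in\R$, is an equilibrium of the drift and so lies in a control set. Two such points at distance greater than $c$ lie in different control sets. Hence there are infinitely many.

For 3.2, use the given point $a$ in (\ref{origin}). Then all $\eta_j$ vanish, so $|\dot x|=\ell$ and $\sigma=\ell$.

For 3.1, put $q=b/\ell$. The linear system $\langle B_ja+\eta_j,q\rangle=0$, $1\leq j\leq m$, has no solution $a\in\ker A$. So there is $u_*\in\R^m$ with
$$B(u_*)q\perp\ker A,\qquad\langle\eta(u_*),q\rangle=-1.$$
Write $B(u_*)q=Ay$, and use the constant control $\epsilon u_*$ with $\epsilon>0$ small. Let
$$z_0=\frac{q+\epsilon y}{|q+\epsilon y|},\qquad z(s)=r(s)^\top z_0=\rme^{s(A-\epsilon B(u_*))}z_0.$$
Since $(A-\epsilon B(u_*))(q+\epsilon y)=-\epsilon^2B(u_*)y$, we have $|\dot z|=O(\epsilon^2)$. Fix $N>0$. On $[0,N/\epsilon]$ we get $|z-q|=O(\epsilon)$, and so $\langle z,q\rangle=1-O(\epsilon^2)$ because both vectors are unit. Therefore
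$$-\langle z_0,\dot x\rangle=\langle z,b-\epsilon\eta(u_*)\rangle=\ell+\epsilon+O(\epsilon^2).$$
For $T=N/\epsilon$ this gives $d(T)-\ell T\geq N-O(\epsilon)$. As $N$ is arbitrary, (\ref{sup}) shows that $-q$ is not blocked. Thus $\sigma>\ell$, and Theorem \ref{main} is proved.

\subsection{One-input systems on $SE(3)$}

The LARC on $SO(3)$ forces $A$ and $B_1$ to be linearly independent. So $L=\R b$, and $\langle B_1a,b\rangle=0$ on $L$. If $\langle\eta_1,b\rangle\neq0$, item 3.1 of Theorem \ref{main} applies.

Otherwise, a rotation and rescalings of time, $v$ and $u$ bring $A$, $b$ and $B_1$ to the form (\ref{normal}). Since $B_1e_3=e_2$, a substitution (\ref{origin}) with $a\in L$ removes the $e_2$-component of $\eta_1$. This gives (\ref{normal}). For any $\kappa,\gamma$ and $j\geq1$,
$$\operatorname{ad}(A,b)^j(B_1,\eta_1)=\pm(\hat e_l,(\gamma+j)e_l),$$
with $l=2$ for odd $j$ and $l=1$ for even $j$. These elements generate $\mathfrak{se}(3)$, so the LARC holds.

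Now $\ell=1$. Put $\nu=1+\kappa u$. For a unit vector $z_0$, the curve $z=-r^\top z_0$ on the unit sphere satisfies
\begin{equation}\label{sphere}
\dot z_1=-\nu z_2,\qquad\dot z_2=\nu z_1-uz_3,\qquad\dot z_3=uz_2,
\end{equation}
and $\langle z_0,\dot x\rangle=z_3+\gamma uz_1$. Define
$$R=z_3+\gamma uz_1-1+\gamma\frac{d}{ds}(z_1z_2).$$
Up to a bounded error, $d(T)-T$ is the supremum of $\int_0^TR\,ds$ over the trajectories of (\ref{sphere}). With $\zeta=1-z_3$ we have $2\zeta=\zeta^2+z_1^2+z_2^2$ and $R=-\zeta+\gamma uz_1\zeta+\gamma\nu(z_1^2-z_2^2)$. Hence
\begin{equation}\label{squares}
-2R=(\zeta-\gamma uz_1)^2+(1-2\gamma\nu-\gamma^2u^2)z_1^2+(1+2\gamma\nu)z_2^2.
\end{equation}

If $-1\leq2\gamma\nu\leq1-\gamma^2u^2$ on $\Omega$, then $R\leq0$ and $\sigma=1$. If $2\gamma\nu+\gamma^2u^2>1$ for some $u\in\Omega$, we may take $u\neq0$. The equilibria $\pm(u,0,\nu)/\sqrt{u^2+\nu^2}$ of (\ref{sphere}) then give
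$$\sigma^2\geq\frac{(\nu+\gamma u^2)^2}{\nu^2+u^2}=1+\frac{u^2(2\gamma\nu+\gamma^2u^2-1)}{\nu^2+u^2}>1.$$
These two observations prove item 1. They also prove items 2 and 3, except in the following two situations.

\begin{itemize}
\item[(a)] {\it $\gamma<-1/2$ and $\Omega$ is arbitrary.} Choose $\delta>0$ with $\pm\delta\in\Omega$ and $1+2\gamma(1\pm\kappa\delta)<0$. Starting at $e_3$, use $u=\delta$ for a short time $\tau$, and then $u=-\delta$ until $z_2$ returns to zero. On this path $z_1$ and $\zeta$ are $O(\tau^2)$, whereas $\int z_2^2\,ds\sim2\delta^2\tau^3/3$. By (\ref{squares}), $\int R\,ds>0$ for small $\tau$. Both (\ref{sphere}) and $R$ are invariant under $(s,z_2)\mapsto(-s,-z_2)$. Reflection therefore extends the path to a closed trajectory with $\int R\,ds>0$. Repeating it gives $\sigma>1$.

\item[(b)] {\it $\gamma=-1/2$ and $\Omega$ is small.} For small $|u|$, (\ref{squares}) gives
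$$2R\leq-\tfrac12(\zeta^2+z_1^2)+\kappa uz_2^2.$$
The function $f=z_2^3/3+z_1^2z_2/2$ satisfies
$$uz_2^2+\dot f=u\zeta z_2^2+\tfrac12z_1^2(\nu z_1-uz_3).$$
Let $\chi(\zeta)\in[0,1]$ be a smooth cutoff, equal to $1$ for $\zeta\leq\epsilon$ and to $0$ for $\zeta\geq2\epsilon$. Using $z_1^2+z_2^2\leq2\zeta$ and $\dot\zeta=-uz_2$, we obtain, for $|u|\leq1$,
$$\Bigl|uz_2^2+\frac{d}{ds}(\chi f)\Bigr|\leq(C\sqrt\epsilon+C_\epsilon|u|)(\zeta^2+z_1^2),$$
where $C$ does not depend on $\epsilon$. Choose first $\epsilon$ and then $\Omega$ small. Then $2R\leq-\kappa\frac{d}{ds}(\chi f)$, and hence $\sigma=1$.
\end{itemize}
This proves Theorem \ref{three}.

\subsection{One-input systems on $SE(2)$}

1. If $A=0$, then $\operatorname{Re}\dot v=1-\cos t\geq0$. As in \cite{ADO}, condition 2 of Definition \ref{control} makes $\operatorname{Re}v$ constant on a control set, and condition 1 then forces $t=0$ on it. Conversely, start at the equilibrium $(0,v)$ and fix $\tau>0$. Move $t$ to $\pm\epsilon$, keep it there for a time $\tau/\sin\epsilon$, and move it back to $0$. This changes $v$ by $\mp i\tau+O(\epsilon)$. So each line $\{0\}\times(c+i\R)$ satisfies both conditions, and is a control set.

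\medskip

2. This follows from Theorem \ref{main}, since $\ell=0$ when $A=i\mu\neq0$.

\medskip

3. Let $\CC$ be the open bounded control set. By the proof of Theorem \ref{general}, it is negatively invariant. In the coordinates $(t,w)$, translations in $t$ are symmetries of the system. By uniqueness, $\CC=S^1\times\CC_0$ for an open set $\CC_0$, and $\CC_0\subset Q$ by condition 1.

Let $w(s)$ be any bounded forward trajectory. Pull back a fixed point of $\CC_0$ along its control, from time $T$ to time $0$. The result is a point of $\CC_0$ at distance $O(\rme^{-\lambda T})$ from $w(0)$. Thus $\overline{\CC_0}=Q$. By (F1), the positive orbit of any point of $S^1\times\inner Q$ contains an open subset of $S^1\times Q$, and so it meets $\CC$. Therefore $\CC=S^1\times\inner Q$. By Theorem \ref{main}, all other control sets lie in $S^1\times\partial Q$.

\medskip

{\it Suppose that $\mu\in\Omega$}, that is, $0\in J$. By Proposition \ref{hit}, every control set $D\neq\CC$ contains a point $(t_0,1/\lambda)$. The set $\{|w|\geq1/\lambda\}$ is positively invariant and meets $Q$ only at $1/\lambda$, so $D\subset S^1\times\{1/\lambda\}$. If $\mu\neq0$, this circle is a periodic orbit for $u=\mu$, which proves 3.2.

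If $\mu=0$, each point of the circle is an equilibrium. Consider a trajectory of duration $T$ from $(t_0,1/\lambda)$. By (\ref{polar}),
$$\epsilon:=\varrho(T)-\frac1\lambda=\int_0^T\rme^{\lambda(T-s)}(1-\cos\vartheta)\,ds,\qquad t(T)-t_0+\vartheta(T)=\int_0^T\frac{\sin\vartheta}{\varrho}\,ds.$$
Since $\varrho\geq1/\lambda$ and $\sin^2\vartheta\leq2(1-\cos\vartheta)$, the Cauchy--Schwarz inequality bounds the modulus of the last integral by $\sqrt{2\lambda\epsilon}$, independently of $T$. So $w(T)\to1/\lambda$ implies $t(T)\to t_0$ in $S^1$. This proves 3.1.

\medskip

{\it Suppose that $\mu\notin\Omega$.} By the symmetry $(t,w,u,\mu)\mapsto(-t,\bar w,-u,-\mu)$, we may assume that $\omega^->0$. By Proposition \ref{convex}, $\partial\CC$ is the torus of points $(t,\Gamma(\psi))$. On it we use the angular coordinates
$$\xi_1=t+\psi,\qquad\xi_2=\frac{2\pi}{P}\int_0^\psi\frac{d\psi'}{\omega^*(\psi')}.$$
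The feedback $\omega=\omega^*(\psi)$ induces the linear flow with velocity $(\mu,2\pi/P)$. Let $M_g$ be the closure of the orbit of $g\in\partial\CC$ under this flow. It is the whole torus if $\mu P/2\pi$ is irrational, and a periodic orbit otherwise. In both cases it satisfies the two conditions of Definition \ref{control}. To prove 3.3 and 3.4, it is thus enough to show that
$$\overline{\OC^+(g)}\cap\partial\CC\subset M_g.$$

Take a sequence of trajectories from $g=(t_0,\Gamma(\psi_0))$ whose endpoints converge to $g_1=(t_1,\Gamma(\psi_1))$. We omit the index and write $T$ for the duration. Along each trajectory, define $\psi$ by $\dot\psi=\omega$ and $\psi(0)=\psi_0$, and put $\delta=\omega^*(\psi)-\omega$. Since $H(0)=0$, equation (\ref{defect}) gives
$$0\leq\int_0^T\rme^{\lambda(T-s)}|\delta|\,|h'(\psi)|\,ds=H(T)\leq\dist(w(T),Q)\longrightarrow0.$$
Any limit point $\psi_2$ of $\psi(T)$ in $S^1$ therefore satisfies $\langle\Gamma(\psi_1),\rme^{i\psi_2}\rangle=h(\psi_2)$. By Proposition \ref{convex}, $\psi_2=\psi_1$. Thus $(t(T),\psi(T))\to(t_1,\psi_1)$.

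By H\"older's inequality,
$$\int_0^T|\delta|^{1/3}ds\leq H(T)^{1/3}\left(\int_0^T\rme^{-\lambda(T-s)/2}|h'(\psi)|^{-1/2}ds\right)^{2/3}.$$
The last integral is bounded independently of the trajectory, because of (\ref{integrable}) and $0<\omega^-\leq\dot\psi\leq\omega^+$. As $\delta$ is bounded, $\int_0^T|\delta|\,ds\to0$.

Finally, evaluate $\xi=(\xi_1,\xi_2)$ along $(t(s),\psi(s))$. We have $\dot\xi_1=\mu$ and $\dot\xi_2=\frac{2\pi}{P}(1-\delta/\omega^*(\psi))$, so
$$\xi(T)=\xi(0)+T\,(\mu,2\pi/P)+o(1).$$
Hence $g_1\in M_g$, and Theorem \ref{two} is proved.

\begin{remark}
Both 3.3 and 3.4 of Theorem \ref{two} occur. The period $P$ depends only on $\lambda$ and $J$, while $\mu$ can be any interior point of $J$, with $\Omega=\mu-J$. In this family the planar system stays fixed. Nevertheless, the LCS has exactly two control sets for a dense set of values of $\mu$, and a continuum of them for another dense set.
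\end{remark}

\begin{remark}
Take $\kappa=0$, $\gamma=1/3$ and $\Omega=[-\rho,\rho]$ in (\ref{normal}). For $\rho\leq\sqrt3$ every control set has empty interior, and for $\rho>\sqrt3$ the system is controllable.

No such transition occurs on $SE(2)$, even with several inputs. There $\ell>0$ means $A=0$ and $b\neq0$. Assume the LARC. If the fields $Y_j$ span a line, item 3.2 of Theorem \ref{main} applies. Otherwise their span contains a translation $(0,\eta)\neq0$. Then $\sigma\geq\max_\pm|b\pm\epsilon\eta|>\ell$ for small $\epsilon>0$, and the system is controllable.
\end{remark}

\end{document}
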